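# Deconvolution with unknown error distribution: how many noise observations replace the error law?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ noisy variables and $M$ copies of the pure noise. We ask how large $M$ must be for every decision problem about the signal density, with loss in $[0,1]$, to be solved asymptotically as well as if the error law were known. The density lies in a ball of functions of bounded variation, or in a Sobolev ball of order $\delta>1/2$ with a bounded moment of order greater than $1/(2\delta-1)$. Nothing is assumed about the characteristic function of the errors. For large enough balls, the necessary and sufficient condition is $M\gg n$ over errors bounded by one, and $M\gg n^{1+1/p}$ over errors with tails bounded by $x^{-p}$. Under Gaussian and exponential tail bounds, $M\gg n\sqrt{\log n}$ and $M\gg n\log n$ respectively suffice, and they are necessary in the bounded variation case.

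**Résumé.** Nous cherchons la taille d'un échantillon de bruit permettant de résoudre tout problème de décision à perte bornée sur la densité du signal, asymptotiquement, comme si la loi des erreurs était connue. La densité appartient à une boule assez grande de fonctions à variation bornée, ou de Sobolev d'ordre $\delta>1/2$ avec une condition de moment. Le seuil est $n$ pour des erreurs uniformément bornées et $n^{1+1/p}$ pour des queues majorées par $x^{-p}$.

## 1. Introduction

We work in the convolution model
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$
The $X_j$ have density $f$ and the $\varepsilon_j$ have law $P$, both unknown. A noise sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$ with law $P$ is also observed. All the variables $X_j$, $\varepsilon_j$, $\varepsilon_{-i}$ are independent.

Comte and Lacour [2] bound the pointwise risk of a Fourier estimator in this model. They find that the rates for known $P$ are recovered when $M\ge n$, provided the characteristic function of the errors does not vanish and decays regularly. Comparisons with the case of known $P$ have been made one problem at a time. They concern the integrated risk [6, 12, 8], data-driven bandwidths [3, 10], quantiles [4] and, for multiplicative errors, linear functionals [9]. These works study estimators that divide by an empirical transform of the noise. They leave open whether a large noise sample is as good as the error law itself, whatever one wants to learn about $f$.

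This paper answers that question in the decision-theoretic sense of Le Cam [11]. Under the conditions on $f$ given in the abstract, and above an explicit threshold for $M$, one may treat the empirical law of the noise sample as the true error law. This applies to estimation, tests and Bayes procedures with bounded loss. The error law may be singular, and its characteristic function may vanish.

The threshold is $n$ times the order of the largest of $n$ errors. No method has a smaller one, except possibly by a logarithmic factor for Sobolev signals with light-tailed unbounded errors. In particular the rule "$M\ge n$ is enough" fails for polynomial tails, even for testing two fixed densities.

For one fixed $f$, the approximation of $f*P$ by its empirical version is the soft covering phenomenon of Wyner [15]. It is studied for Gaussian $f$ in [7], and it underlies Monte Carlo likelihood in parametric models [13]. The main difficulty here is to obtain a Hellinger bound of order $1/M$ that is uniform over a nonparametric class and over $P$, although $f*P$ is not bounded below. Our lower bounds use the random signs of Assouad's method, see [14].

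**Notations.** The Fourier transform of $g$ is $g^*(u)=\int e^{-iux}g(x)dx$. For nonnegative functions, $H^2(g,h)=\int(\sqrt g-\sqrt h)^2$, and the same notation is used for sequences. The total variation distance is $\mathrm{TV}$. For probability densities, $\mathrm{TV}\le H$, and both $\mathrm{TV}$ and $H^2$ are subadditive over products. Constants $c,C>0$ may change from line to line. They depend only on the parameters of the classes, unless stated otherwise.

## 2. Substitution procedure

Let $\mathcal F$ be a class of densities. A *decision problem* consists of an action space, a measurable loss $L(f,a)\in[0,1]$, and a nonempty set $\Gamma$ of priors on $\mathcal F$. The risk of a possibly randomized rule $T$ is
$$R(T,P)=\sup_{\pi\in\Gamma}\int \mathbb E_{f,P}L(f,T)\,\pi(df).$$
Dirac priors give the maximal risk over any subclass, and a single prior gives a Bayes risk. Let $R_n^*(P)$ be the infimum of $R(T,P)$ over rules that use $Y_1,\dots,Y_n$ and know $P$. For a class $\mathcal P$ of error laws, the price of not knowing $P$ is
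$$\Delta_{n,M}(\mathcal F,\mathcal P)=\sup_{\text{decision problems}}\ \inf_T\ \sup_{P\in\mathcal P}\,\{R(T,P)-R^*_n(P)\},$$
where $T$ uses the two samples only. Thus one rule must match, at each $P$, the best rule designed for that $P$.

Put $\hat P=M^{-1}\sum_{i=1}^M\delta_{\varepsilon_{-i}}$. Our procedure applies to $Y_1,\dots,Y_n$ the rule that would be optimal if the error law were $\hat P$. In other words, it uses the likelihood $\prod_j M^{-1}\sum_i f(Y_j-\varepsilon_{-i})$. Its performance is controlled by
$$d_n(P,Q)=\sup_{f_1,\dots,f_n\in\mathcal F}\mathrm{TV}\Big(\bigotimes_{j=1}^n f_j*P,\ \bigotimes_{j=1}^n f_j*Q\Big).$$
This quantity dominates the Le Cam distance between the experiments (1) with known error laws $P$ and $Q$.

**Proposition 2.1.** *Assume that $\sup_{f\in\mathcal F}\|f(\cdot+h)-f\|_1\to0$ as $h\to0$. For every decision problem and every $\eta>0$, there is a rule $T$ such that, for all laws $P$ on $\mathbb R$,*
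$$R(T,P)\le R_n^*(P)+2\,\mathbb E\,d_n(\hat P,P)+\eta .$$

*Proof.* Round the noise sample to a grid so fine that its empirical law $\check P$ always satisfies $d_n(\check P,\hat P)\le\eta/3$. Then $\check P$ takes countably many values, which settles measurability. For each value $Q$, choose a rule $T_Q$ based on the $Y_j$ with $R(T_Q,Q)\le R_n^*(Q)+\eta/3$. Set $T=T_{\check P}$.

Changing the error law from $Q$ to $P$ changes the risk of any rule based on the $Y_j$ by at most $d_n(P,Q)$. Hence $R(T_Q,P)\le R_n^*(P)+2d_n(Q,P)+\eta/3$. Conditioning on the noise sample gives the result. ∎

## 3. Study of the price of an unknown error law

Let $\mathcal V(l)$ be the set of densities on $\mathbb R$ with total variation at most $l$. For $\delta,\nu>0$, let
$$\mathcal S_{\delta,\nu}(l)=\Big\{f\text{ density}:\ \int|f^*(u)|^2(1+u^2)^\delta du\le l,\ \ \int|x|^\nu f(x)dx\le l\Big\}.$$
Our assumption on the signal is

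**(F)** $\mathcal F=\mathcal V(l)$, or $\mathcal F=\mathcal S_{\delta,\nu}(l)$ with $\nu(2\delta-1)>1$.

Up to the moment condition, (F) covers the whole range $\delta>1/2$ of [2]. It also covers the supersmooth classes of [2], for which any $\nu>0$ will do. Both classes satisfy the hypothesis of Proposition 2.1. For $\mathcal S_{\delta,\nu}(l)$, use the Cauchy–Schwarz inequality on a large interval and the moment bound outside it.

**Theorem 3.1.** *Assume (F). Let $P$ be any law on $\mathbb R$ and $q_m=P([m,m+1))$. For all $n,M\ge1$ and every finite set $J\subset\mathbb Z$,*
$$\mathbb E\,d_n(\hat P,P)\le C\sqrt{\frac{n(|J|+1)}{M}}+Cn\sum_{m\notin J}\min\Big(q_m,\sqrt{\frac{q_m}{M}}\Big),$$
*where $C$ depends only on $\mathcal F$.*

To describe the tails of the errors, take $0<p\le\infty$ and $\kappa\ge0$, and set
$$\tau(z)=z^{1/p}(1+\log z)^\kappa,\qquad \mathcal P_{p,\kappa}=\{P:\ P(|\varepsilon|>\tau(z))\le1/z\ \text{ for all }z\ge1\}.$$
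Other scales of noise reduce to this one by a change of units.

**Theorem 3.2.** *Assume (F) and write $\Delta=\Delta_{n,M}(\mathcal F,\mathcal P_{p,\kappa})$.*

*(i) If $M/(n\tau(n))\to\infty$, then $\Delta\to0$. If $p>1$, then $\Delta\le C\sqrt{n\tau(n)/M}$ for all $n,M$.*

*Assume in addition that $l$ and $n$ are large enough, in terms of $p,\kappa,\delta,\nu$.*

*(ii) For all $M$, $\Delta\ge n/(32(n+M))$.*

*(iii) If $p<\infty$ or $\mathcal F=\mathcal V(l)$, then $\Delta\ge c\min\big(1,\sqrt{n\tau(n)/M}\big)$ for all $M$.*

*(iv) If $p<\infty$, $n\to\infty$ and $M/(n\tau(n))\to0$, then $\liminf\Delta\ge1/2$.*

In the cases covered by (iii) with $p>1$, this is the exact order of $\Delta$. Table 1 lists the thresholds.

| | errors in $[-1,1]$ | tails at most $e^{1-x^{1/\kappa}}$ | tails at most $x^{-p}$ |
|---|---|---|---|
| $\mathcal V(l)$ | $n$ | $n(\log n)^\kappa$ | $n^{1+1/p}$ |
| $\mathcal S_{\delta,\nu}(l)$, $\nu(2\delta-1)>1$ | $n$ | see below | $n^{1+1/p}$ |

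**Table 1.** Sequences $M_n^*$ such that $\Delta\to0$ if and only if $M/M_n^*\to\infty$, for $l$ large enough.

In the remaining cell, $M\gg n$ is necessary and $M\gg n(\log n)^\kappa$ is sufficient. We do not close this gap.

For $p<\infty$, parts (iii) and (iv) come from testing two fixed densities whose Fourier transforms have compact support. Extra smoothness therefore does not lower the threshold. In (iv), the test is almost error-free when $P$ is known, and in the worst case no better than a coin toss with the noise sample. This does not contradict [2], since a particular problem can require far fewer noise observations than the worst one.

The next result shows that the condition in (F) is sharp, except possibly on the boundary $\nu(2\delta-1)=1$.

**Theorem 3.3.** *Let $\nu(2\delta-1)<1$, so that $\beta=(2+1/\nu)/(2\delta+1)>1$. For $l$ and $n$ large enough and all $M$,*
$$\Delta_{n,M}(\mathcal S_{\delta,\nu}(l),\mathcal P_{\infty,0})\ge c\min\big(1,\sqrt{n^\beta/M}\big).$$

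We now return to the pointwise problem. Fix $x\in\mathbb R$ and a set $\mathcal F_0\subset\mathcal F$ of continuous densities. Let $r_k(P,\alpha)$ be the infimum of the numbers $r$ for which some estimator $T$, using $Y_1,\dots,Y_k$ and knowing $P$, satisfies $\sup_{f\in\mathcal F_0}\mathbb P_{f,P}(|T-f(x)|>r)\le\alpha$.

**Corollary 3.4.** *Assume (F) and let $0<\alpha<1/4$. There is $c>0$, depending also on $\alpha$, with the following property. If $1\le k\le n$, $k\tau(k)\le cM$ and $\eta>0$, one can construct an interval from the two samples such that, for all $f\in\mathcal F_0$ and $P\in\mathcal P_{p,\kappa}$, with probability at least $1-4\alpha$ it contains $f(x)$ and has half-length at most $r_k(P,\alpha)+\eta$.*

For errors in $[-1,1]$ and $M\ge n$, one can take $k$ proportional to $n$. So the conclusion of [2] holds, in probability, for every such error law, with a confidence interval that adapts to it.

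If $M$ may depend on the data, no assumption on $P$ is needed.

**Corollary 3.5.** *Assume (F) and let $0<\eta<1$. Draw $\lceil n/\eta\rceil$ errors and let $\rho$ be their range. Then form $\hat P$ from $M=\lceil n(\rho+3)/\eta^2\rceil$ new errors. For every law $P$ on $\mathbb R$, $\mathbb E\,d_n(\hat P,P)\le C\eta$.*

Finally, the densities in the definition of $d_n$ may differ. Hence $d_n$ also bounds the effect of the error law on the law of $(Z,Y_1,\dots,Y_n)$, whenever $Z$ is independent of the errors and, given $Z$, the $X_j$ are independent with densities in $\mathcal F$. Theorem 3.1 thus applies to regression and latent variable models of this form.

## 4. Proof of the upper bounds

The quantity $H^2$ is positively homogeneous of degree one. By the Cauchy–Schwarz inequality,
$$H^2\Big(\sum_i g_i,\sum_i h_i\Big)\le\sum_iH^2(g_i,h_i), \tag{2}$$
and the same holds with integrals in place of sums. We also use
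$$(\sqrt a-\sqrt b)^2\le\min\big(|a-b|,\ (a-b)^2/(a+b)\big). \tag{3}$$
In particular, a binomial variable $B$ with mean $\lambda$ satisfies
$$\mathbb E(\sqrt B-\sqrt\lambda)^2\le1. \tag{4}$$

Let $P_m$ and $\hat P_m$ be the restrictions of $P$ and $\hat P$ to $[m,m+1)$, without normalization. For integrable $u\ge0$, put
$$\Phi_m(u)=H^2(u*\hat P_m,u*P_m),\qquad D_m=\sup_{f\in\mathcal F}\Phi_m(f).$$
The functional $\Phi_m$ is subadditive, positively homogeneous and translation invariant. Suprema over $\mathcal F$ are measurable by continuity and the separability of $L^1$. The main estimate is the following.

**Proposition 4.1.** *Under (F), $\mathbb E D_m\le C/M$ for all $P$, $m$ and $M$.*

It is proved in Sections 4.1 to 4.3.

### 4.1. Densities of bounded variation

Put $Z(w)=\Phi_m(\mathbf 1_{[0,w)})$. Let $f\in\mathcal V(l)$. By the coarea formula, for almost every $s>0$ the set $\{f>s\}$ is, up to a null set, a union of $N(s)$ disjoint intervals, with $\int N(s)ds\le l/2$. An interval of length $b$ splits into at most $1+b$ intervals of length at most one. Since $f=\int\mathbf 1_{\{f>s\}}ds$ and $\int f=1$, inequality (2) gives
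$$D_m\le(l/2+1)\sup_{0<w\le1}Z(w).$$

Fix $w\le1$. Let $B_y$ be the number of noise observations in $(y-w,y]\cap[m,m+1)$, and let $\lambda_y=\mathbb EB_y$. Then
$$Z(w)=\frac1M\int_m^{m+2}(\sqrt{B_y}-\sqrt{\lambda_y})^2dy,$$
so $\mathbb EZ(w)\le2/M$ by (4).

Let $Z^{(i)}$ be the same expression with $\varepsilon_{-i}$ removed from the counts. The Efron–Stein inequality [1, Theorem 3.1] states that $\operatorname{Var}Z(w)\le\sum_i\mathbb E(Z(w)-Z^{(i)})^2$. Removing one observation affects a set of values of $y$ of measure at most $w$. On that set it changes the integrand by
$$e_y=(\sqrt{B_y}-\sqrt{B_y-1})(\sqrt{B_y}+\sqrt{B_y-1}-2\sqrt{\lambda_y}).$$
Set $e_y=0$ if $B_y=0$. We have $B_ye_y^2\le(2|\sqrt{B_y}-\sqrt{\lambda_y}|+1)^2$, which has mean at most $9$. The Cauchy–Schwarz inequality now yields
$$\operatorname{Var}Z(w)\le\frac{w}{M^2}\int_m^{m+2}\mathbb E(B_ye_y^2)\,dy\le\frac{18w}{M^2}.$$

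Let $A_j=2^j\int_0^{2^{-j}}Z(v)dv$ for $j\ge0$. Averaging the inequality $Z(w)\le Z(v)+Z(w-v)$ over $v\in(0,w)$ shows that $Z(w)\le4A_j$ when $2^{-j-1}<w\le2^{-j}$. The mean of $A_j$ is at most $2/M$. By Minkowski's inequality, its standard deviation is at most $\sqrt{18}\,2^{-j/2}/M$. Therefore
$$\mathbb E\sup_jA_j\le\frac2M+\sum_{j\ge0}\mathbb E|A_j-\mathbb EA_j|\le\frac CM .$$
This proves Proposition 4.1 for $\mathcal V(l)$.

### 4.2. A discrete inequality

For a step function, (2) gives a bound in terms of the $\ell^1$ norm of its heights. The next lemma replaces it by the $\ell^2$ norm. This is what allows smoothness down to $1/2$.

**Lemma 4.2.** *Let $I_1,\dots,I_N$ be disjoint Borel sets, $N\ge2$. Let $\hat\lambda_x$ be the number of noise observations in $I_x$ and $\lambda_x=\mathbb E\hat\lambda_x$, both extended by zero to $x\in\mathbb Z$. Let $\Xi$ be the supremum of $H^2(a*\hat\lambda,a*\lambda)$ over sequences $a\ge0$ supported in $\{1,\dots,N\}$ with $\|a\|_2\le1$. Then $\mathbb E\,\Xi\le CN\log^4N$, with $C$ universal.*

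*Proof.* Put $\xi=\hat\lambda-\lambda$. Divide $\{1,\dots,N\}$ into the levels
$$S_0=\{x:\lambda_x\le1\},\qquad S_\ell=\{x:2^{\ell-1}<\lambda_x\le2^\ell\}\quad(\ell\ge1).$$
Let $\Lambda$ be the smallest number at least equal to $1$ such that, for each nonempty level,
$$\max_{x\in S_\ell}|\xi_x|\le\Lambda2^{\ell/2},\qquad\sup_u\Big|\sum_{x\in S_\ell}\xi_xe^{-iux}\Big|\le\Lambda\sqrt{2^\ell|S_\ell|}. \tag{5}$$

*Step 1: size of $\Lambda$.* For fixed $x$ or $u$, each variable in (5) is a sum of $M$ independent centered terms bounded by $2$. Its variance is at most $v^2$, where $v\ge1$ is the factor multiplying $\Lambda$. By Bernstein's exponential inequality, its modulus exceeds $sv$ with probability at most $4e^{-cs}$ for $s\ge1$.

By Bernstein's inequality for trigonometric polynomials, the supremum in $u$ is at most twice the maximum over $8N$ equispaced points. There are at most $N$ nonempty levels. A union bound gives $\mathbb E\Lambda^2\le C\log^2N$.

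*Step 2: indicators.* Let $A\subset\{1,\dots,N\}$ be nonempty and put $Z_\ell=\mathbf 1_A*(\xi\mathbf 1_{S_\ell})$. These sequences are supported in $\{1,\dots,2N\}$. By Parseval's identity and (5),
$$\|Z_\ell\|_2\le\Lambda\sqrt{2^\ell|S_\ell||A|}. \tag{6}$$
Let $G=\mathbf 1_A*(\lambda\mathbf 1_{S_0^c})$. Separating the level $0$ by (2) and using (3),
$$H^2(\mathbf 1_A*\hat\lambda,\mathbf 1_A*\lambda)\le\|Z_0\|_1+\sum_{y:\,G(y)>0}\frac{\big(\sum_{\ell\ge1}Z_\ell(y)\big)^2}{G(y)}. \tag{7}$$
By (6), $\|Z_0\|_1\le\sqrt2\,\Lambda N\sqrt{|A|}$.

When $G(y)>0$, let $\ell(y)\ge1$ be the highest level that meets $y-A$. Then $G(y)>2^{\ell(y)-1}$. Put $r=\lceil2\log_2N\rceil$. By (5), the low levels satisfy
$$\Big|\sum_{1\le\ell\le\ell(y)-r}Z_\ell(y)\Big|\le N\Lambda2^{(\ell(y)-r)/2}\le\Lambda\sqrt{2G(y)} .$$
For $\ell\ge1$ and $x\in S_\ell$, (5) also gives $|\xi_x|\le2\Lambda2^{-\ell/2}\lambda_x$. Hence $|Z_\ell(y)|\le2\Lambda2^{-\ell/2}G(y)$, and
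$$Z_\ell(y)^2/G(y)\le2\Lambda2^{-\ell/2}|Z_\ell(y)|.$$

Let $E_\ell=\{y:G(y)>0,\ \ell\le\ell(y)<\ell+r\}$, so that $\sum_\ell|E_\ell|\le2Nr$. For each $y$, the inner sum in (7) consists of the low levels and at most $r$ other terms. The last term of (7) is therefore at most
$$(r+1)\Big(4N\Lambda^2+2\Lambda\sum_{\ell\ge1}2^{-\ell/2}\sum_{y\in E_\ell}|Z_\ell(y)|\Big).$$
By (6) and two applications of the Cauchy–Schwarz inequality,
$$\sum_{\ell\ge1}2^{-\ell/2}\sum_{y\in E_\ell}|Z_\ell(y)|\le\Lambda\sqrt{|A|}\sum_\ell\sqrt{|E_\ell||S_\ell|}\le\Lambda N\sqrt{2r|A|}.$$
So the left side of (7) is at most $Cr^{3/2}\Lambda^2N\sqrt{|A|}$, simultaneously for all $A$.

*Step 3: general sequences.* Write $a=\int_0^\infty\mathbf 1_{\{a>s\}}ds$, and let $a_{(1)}\ge\dots\ge a_{(N)}$ be the ordered values of $a$. Then
$$\int_0^\infty\sqrt{|\{a>s\}|}\,ds=\sum_{i=1}^Na_{(i)}(\sqrt i-\sqrt{i-1})\le\|a\|_2\sqrt{1+\log N}.$$
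By (2), $\Xi\le C\Lambda^2N\log^2N$, and Step 1 concludes. ∎

### 4.3. Sobolev densities

Let $f\in\mathcal S_{\delta,\nu}(l)$ with $\nu(2\delta-1)>1$. Since $\delta>1/2$, we may take $f$ continuous. For $j\ge0$, let $f_j$ equal the infimum of $f$ on each half-open dyadic interval of length $w=2^{-j}$. Put $f_{-1}=0$. Then
$$f=\sum_{j\ge0}\sum_{k\in\mathbb Z}u_{j,k},\qquad u_{j,k}=(f_j-f_{j-1})\mathbf 1_{[k,k+1)}\ge0 .$$
Let $a_{j,k}$ be the sequence of the $2^j$ heights of $u_{j,k}$, indexed from $0$.

For $v\in[0,w)$ and $y\in\mathbb Z$,
$$(u_{j,k}*P_m)(k+v+yw)=M^{-1}(a_{j,k}*\lambda^{v})(y),\qquad\lambda_x^v=MP_m\big((v+(x-1)w,\,v+xw]\big).$$
The same identity holds for $\hat P_m$. At most $N=2^j+1$ consecutive intervals of this grid meet $[m,m+1)$. Apply Lemma 4.2 for each $v$, after shifting indices, and integrate over $v$. This gives
$$\Phi_m(u_{j,k})\le\Xi_j\|a_{j,k}\|_2,\qquad\mathbb E\,\Xi_j\le C(1+j)^4/M,$$
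where $\Xi_j$ depends neither on $f$ nor on $k$. By (2), it remains to find $s>1/2$ such that
$$\sum_k\|a_{j,k}\|_2\le C2^{-j(s-1/2)}\quad\text{for all }j\ge0\text{ and }f\in\mathcal S_{\delta,\nu}(l). \tag{8}$$
For $j=0$ the sum is at most $\int f=1$.

Take $1/2<s<\min(1,\delta)$ and write $[g]_I^2=\iint_{I\times I}|g(x)-g(y)|^2|x-y|^{-1-2s}dx\,dy$. We use two classical facts [5]. First, $[g]^2_{\mathbb R}$ is a constant multiple of $\int|u|^{2s}|g^*(u)|^2du$. Second, the squared oscillation of a continuous $g$ on an interval $I$ is at most $C|I|^{2s-1}[g]_I^2$.

Let $0\le\chi\le1$ be smooth, equal to one on $[0,1]$ and supported in $[-1,2]$. Put $\chi_k=\chi(\cdot-k)$. For $j\ge1$, each height of $u_{j,k}$ is at most the oscillation of $f$ on the parent dyadic interval. Hence
$$\|a_{j,k}\|_2\le C2^{-j(s-1/2)}[f\chi_k]_{\mathbb R}.$$

Let $\mu_k=\|f\chi_k\|_1$, and let $b_k$ be the Sobolev norm of order $\delta$ of $f\chi_k$. The moment bound gives $\sum_k(1+|k|)^\nu\mu_k\le C$. We also have $\sum_kb_k^2\le C$, by Leibniz's rule for integer orders and by interpolation for the others. Splitting the Fourier integral at $|u|=U$,
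$$[f\chi_k]^2_{\mathbb R}\le C\inf_{U>0}\big(\mu_k^2U^{2s+1}+b_k^2U^{-2(\delta-s)}\big)\le C\mu_k^{2\theta}b_k^{2-2\theta},\qquad\theta=\frac{2(\delta-s)}{2\delta+1}.$$
Hölder's inequality with exponents $1/\theta$, $2/(1-\theta)$, $2/(1-\theta)$ gives
$$\sum_k\mu_k^\theta b_k^{1-\theta}\le C\Big(\sum_k(1+|k|)^{-2\nu\theta/(1-\theta)}\Big)^{(1-\theta)/2}.$$
As $s\downarrow1/2$, the exponent $2\nu\theta/(1-\theta)$ tends to $\nu(2\delta-1)>1$. The series therefore converges for $s$ close to $1/2$. This proves (8) and completes the proof of Proposition 4.1. ∎

### 4.4. Proof of Theorem 3.1

Let $P'=\sum_{m\notin J}P_m$ and $\hat P'=\sum_{m\notin J}\hat P_m$, with masses $q$ and $\hat q$. Introduce the probability measure
$$\tilde P=\sum_{m\in J}\hat P_m+(\hat q/q)P',$$
omitting the last term if $q=0$. By (2),
$$\sup_{f\in\mathcal F}H^2(f*\tilde P,f*P)\le\sum_{m\in J}D_m+(\sqrt{\hat q}-\sqrt q)^2.$$
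Proposition 4.1 and (4) then give $\mathbb E\,d_n(\tilde P,P)\le C\sqrt{n(|J|+1)/M}$.

Next, $\|f*(\hat P-\tilde P)\|_1\le\|f*(\hat P'-P')\|_1+|\hat q-q|\le2\|f*(\hat P'-P')\|_1$. Thus
$$d_n(\hat P,\tilde P)\le n\sum_{m\notin J}\sup_{f\in\mathcal F}\|f*(\hat P_m-P_m)\|_1 .$$
Let $\hat q_m$ be the mass of $\hat P_m$. The term of index $m$ is at most $\hat q_m+q_m$. By the Cauchy–Schwarz inequality it is also at most $\sqrt{2D_m(\hat q_m+q_m)}$. Its mean is therefore at most $C\min(q_m,\sqrt{q_m/M})$. The triangle inequality concludes. ∎

### 4.5. Proof of Theorem 3.2(i) and of the corollaries

Let $J(z)$ index the cells $[m,m+1)$ that meet $[-\tau(z),\tau(z)]$. Then $|J(z)|\le4\tau(z)$, and under $P\in\mathcal P_{p,\kappa}$ the other cells have total mass at most $1/z$. Note that $\tau(zz')\le\tau(z)\tau(z')$. Theorem 3.1 with $J=J(n/\eta)$ gives, for $0<\eta<1$,
$$\mathbb E\,d_n(\hat P,P)\le C\sqrt{\tau(1/\eta)\,n\tau(n)/M}+C\eta. \tag{9}$$
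For $p>1$, take $J=J(n)$. The Cauchy–Schwarz inequality on each set $J(2^{i+1}n)\setminus J(2^in)$ gives
$$\sum_{m\notin J}\sqrt{q_m}\le\sum_{i\ge0}\sqrt{4\tau(2^{i+1})\tau(n)2^{-i}/n}\le C\sqrt{\tau(n)/n}.$$
Hence $\mathbb E\,d_n(\hat P,P)\le C\sqrt{n\tau(n)/M}$. Proposition 2.1 turns these two bounds into (i).

For Corollary 3.4, use (9) to choose $c$ and the rounding grid so that $\mathbb E\,d_k(\check P,P)\le\alpha^2$. Take an interval of half-length $r_k(\check P,2\alpha)+\eta$ that has coverage at least $1-2\alpha$ under the error law $\check P$. The event $\{d_k(\check P,P)\le\alpha\}$ has probability at least $1-\alpha$. On this event, $r_k(\check P,2\alpha)\le r_k(P,\alpha)$, and the conditional coverage under $P$ is at least $1-3\alpha$.

For Corollary 3.5, let $J$ index the cells that meet the convex hull of the first sample, so that $|J|\le\rho+2$. By exchangeability, a new error falls outside this hull with probability at most $2\eta/n$. Apply Theorem 3.1 conditionally on the first sample and take expectations. ∎

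## 5. Proof of the lower bounds

All the decision problems below are Bayes tests between two densities, with zero-one loss. All the error laws have densities.

### 5.1. Proof of Theorem 3.2(ii)

Let $f_0$ and $g_0$ be smooth densities supported in $(1/2,1)$ and $(-1/2,0)$. With $\gamma=1/(2(n+M))$, put
$$f_1=(1-\gamma)f_0+\gamma f_0(\cdot-1),\qquad g_1=(1-\gamma)g_0+\gamma g_0(\cdot-1).$$
Test $f_0$ against $f_1$, with prior weights $3/4$ and $1/4$. Under $(f_a,g_b)$, the integer part $\lfloor Y_j\rfloor$ is binomial with parameters $a+b$ and $\gamma$.

Let $E$ be the event that $\sum_j\lfloor Y_j\rfloor=1$ and all noise observations are negative. Its probabilities $e_{ab}$ satisfy
$$e_{00}=0,\qquad e_{10}\ge e_{01}=n\gamma(1-\gamma)^{n+M-1}\ge n\gamma/2,\qquad e_{11}\le2e_{01}.$$
The conditional law of the data given $E$ is the same in the three cases with $e_{ab}>0$. Let $s$ be the conditional probability that a given rule chooses $f_0$. Its excess risk is at least $se_{10}/4$ under $g_0$, and at least $(1-s)(3e_{01}-e_{11})/4$ under $g_1$. One of these is at least $e_{01}/8\ge n/(32(n+M))$. ∎

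### 5.2. A general lemma

Let $f_\pm=\bar f\pm\psi$ belong to $\mathcal F$, and let $g_0$ be a density. Let $\phi_1,\dots,\phi_K$ have disjoint supports and satisfy
$$\int\phi_j=0,\qquad|\phi_j|\le g_0,\qquad\|\phi_j\|_1=\mu .$$
Put $h_0=\bar f*g_0$ and $\phi_\sigma=\sum_j\sigma_j\phi_j$ for $\sigma\in\{-1,1\}^K$. Assume that $g_\sigma=g_0+\eta\phi_\sigma$ belongs to $\mathcal P$ for all $\sigma$ and all $\eta\in[0,1]$.

Draw $\sigma$ uniformly, and let $S$ be the noise sample. By (3), flipping one sign moves $g_\sigma$ by at most $2\eta^2\mu$ in $H^2$. For a fair sign, the mean absolute posterior mean is the total variation distance between the two conditional laws of the data. Consequently
$$\mathbb E\,\big|\mathbb E[\sigma_j\mid S,(\sigma_i)_{i\ne j}]\big|\le\eta\sqrt{2M\mu}. \tag{10}$$

**Lemma 5.1.** *Suppose that, for some $C_0\le n/2$:*

*(a) $\|f_\pm*\phi_j\|_1\le C_0/(nK)$ for all $j$;*

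*(b) for each $\sigma$ there is a Borel set $W$ on which $\psi*g_0=0$, such that $\int_{W^c}h_0\le C_0/n$ and $|\int_W\psi*\phi_\sigma|\ge1/(C_0n)$.*

*Then $\Delta_{n,M}(\mathcal F,\mathcal P)\ge c\min(1,(M\mu)^{-1/2})$, with $c$ depending only on $C_0$.*

*Proof.* Take $\eta=\gamma\min(1,(M\mu)^{-1/2})$, with $\gamma\le1$ to be chosen. Test $f_+$ against $f_-$ with equal weights, and put
$$F_\sigma=\tfrac12\big[(f_+*g_\sigma)^{\otimes n}-(f_-*g_\sigma)^{\otimes n}\big].$$
Consider a rule that chooses $f_+$ with probability $(1+\zeta(y,S))/2$. Its excess risk under $g_\sigma$ is $\frac12\mathbb E\int(|F_\sigma|-\zeta F_\sigma)dy$. The integrand is nonnegative, so we may restrict the integral to $\Omega^n$, where $\Omega=\{\psi*g_0=0\}$. Averaging over $\sigma$,
$$2\Delta_{n,M}\ge\mathbb E\int_{\Omega^n}|F_\sigma|-\mathbb E\int_{\Omega^n}\big|\mathbb E[F_\sigma\mid S]\big|. \tag{11}$$

On $\Omega$ we have $f_\pm*g_\sigma=h_0+\eta f_\pm*\phi_\sigma$. Expanding the products on $\Omega^n$ gives
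$$F_\sigma=\eta\sum_j\sigma_jL_j+\mathrm{Rem}_\sigma,\qquad L_j=\sum_{i=1}^nh_0^{\otimes(i-1)}\otimes(\psi*\phi_j)\otimes h_0^{\otimes(n-i)}.$$
By (a), $\|L_j\|_1\le C_0/K$ and $\|\mathrm{Rem}_\sigma\|_1\le e^{C_0}\eta^2$. By (b),
$$\Big|\int_{W^n}\sum_j\sigma_jL_j\Big|=n\Big|\int_W\psi*\phi_\sigma\Big|\Big(\int_Wh_0\Big)^{n-1}\ge\frac{e^{-2C_0}}{C_0}.$$
By (10) and Jensen's inequality, $\mathbb E|\mathbb E[\sigma_j\mid S]|\le\sqrt2\gamma$. So (11) yields
$$2\Delta_{n,M}\ge\eta\big(e^{-2C_0}/C_0-\sqrt2\gamma C_0-2\gamma e^{C_0}\big).$$
It remains to take $\gamma$ small. ∎

In what follows, $\phi=\mathbf 1_{(0,1/2)}-\mathbf 1_{(1/2,1)}$. The zeros of $\phi^*$ are isolated, so $g*\phi\ne0$ for every nonzero $g\in L^1$.

### 5.3. Proof of Theorem 3.2(iii) and (iv) for $p<\infty$

*The signals.* Let $V$ have a Schwartz density $v$ whose Fourier transform has compact support. Rescale it so that $\mathbb E|2V|^p\le1/4$. Choose $\omega$ such that $v^*$ is supported in $[-\omega/3,\omega/3]$. Put $\bar f=v$ and $\psi(x)=v(x)\cos\omega x$. Then $\psi*v=0$, and $f_\pm$ are densities that belong to $\mathcal F$ for $l$ large.

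*The errors.* For large $z$, put $t=\tau(z)$, $q=1/(4z)$ and $\mu=q/t$. Let $U$ be independent of $V$, equal to $0$ with probability $1-q$ and otherwise uniform on $[t/4,t/2]$. Let $g_0$ be the density of $V+U$. Then $\psi*g_0=0$ everywhere. For $z'\ge1$,
$$\mathbb P(|V+U|>\tau(z'))\le\mathbb P(|2V|>\tau(z'))+q\mathbf 1_{\{z'<z\}}\le\frac1{2z'}.$$
Thus every density bounded by $2g_0$ belongs to $\mathcal P_{p,\kappa}$. Moreover $g_0\ge3\mu$ on $[t/4+1,t/2-1]$.

The function $b=\psi*\phi$ has integral zero, so its positive and negative parts have the same integral $c_1>0$. Fix $A\ge2$ with $\int_{|x|\ge A}|b|\le c_1/4$. Place $K=\lfloor t/(8A)\rfloor$ disjoint windows $(x_j-A,x_j+A)$ in $[t/4,t/2]$, and set $\phi_j=\mu\phi(\cdot-x_j)$. Then $c/z\le K\mu\le1/z$. Define
$$E_\sigma=\bigcup_j\{x:\ |x-x_j|<A,\ \sigma_jb(x-x_j)>0\}.$$
The integral of $\sigma_jb(\cdot-x_j)$ over the part of $E_\sigma$ in its own window is at least $3c_1/4$. Over the rest of $E_\sigma$ it is at least $-c_1/4$. Hence
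$$\int_{E_\sigma}\psi*\phi_\sigma\ge\frac{c_1K\mu}2\ge\frac cz,\qquad\int_{E_\sigma}h_0\le q+2\mathbb P(|V|\ge t/8)\le\frac Cz. \tag{12}$$

*Part (iii).* Take $z=n$. Condition (a) holds because $\|f_\pm*\phi_j\|_1\le\mu$. Condition (b) holds with $W=E_\sigma^c$, by (12) and $\int\psi*\phi_\sigma=0$. Since $\mu=1/(4n\tau(n))$, Lemma 5.1 gives the claim.

*Part (iv).* Fix $\Lambda\ge1$, and take $z=n/\Lambda$ and $\eta=1$. If $\sigma$ is known, count the $Y_j$ that fall in $E_\sigma$. By (12), the means of this count under $f_+$ and $f_-$ differ by at least $c\Lambda$, and its variances are at most $C\Lambda$. Chebyshev's inequality gives $R_n^*(g_\sigma)\le C/\Lambda$.

If $\sigma$ is unknown, expand $(f_\pm*g_\sigma)^{\otimes n}=(h_0+\sum_j\sigma_jf_\pm*\phi_j)^{\otimes n}$. There are $\binom nrK^r$ terms of order $r$. Each is a product $\sigma_{j_1}\cdots\sigma_{j_r}$ times a function of $L^1$ norm at most $\mu^r$. The index $j_1$ is repeated in a proportion at most $r/K$ of these terms. For the others, (10) gives $\mathbb E|\mathbb E[\sigma_{j_1}\cdots\sigma_{j_r}\mid S]|\le\sqrt{2M\mu}$. Since $nK\mu\le\Lambda$,
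$$\mathbb E\big\|\mathbb E[(f_\pm*g_\sigma)^{\otimes n}\mid S]-h_0^{\otimes n}\big\|_1\le e^\Lambda\big(\sqrt{2M\mu}+\Lambda/K\big).$$
The right side tends to zero, because $K\to\infty$ and $M\mu\le\Lambda\tau(\Lambda)M/(n\tau(n))$. Every rule therefore has risk at least $1/2-o(1)$ on average over $\sigma$. Thus $\liminf\Delta\ge1/2-C/\Lambda$, and $\Lambda$ is arbitrary. ∎

### 5.4. Proof of Theorem 3.2(iii) for $p=\infty$, and of Theorem 3.3

Both results follow from one construction. Its parameters are $z\in[1,\sqrt n]$, an integer $R\ge1$ and a width $0<w\le\rho/6$, where $\rho=z/n$. Put $t=\tau(z)$ and $x_r=r(t+3)$.

Let $u_+\ne u_-$ be fixed smooth densities supported in $(0,1)$, and define
$$f_\pm=(1-\rho)u_++\frac\rho{Rw}\sum_{r=1}^Ru_\pm\Big(\frac{\cdot-x_r}w\Big),\qquad g_0=\Big(1-\frac1z\Big)\mathbf 1_{[-1,0)}+\frac1{zt}\mathbf 1_{[0,t]},$$
$$\phi_j=\frac1{zt}\,\phi\Big(\frac{\cdot}{w}-(2j-1)\Big),\qquad1\le j\le K=\lfloor(t/w-1)/2\rfloor.$$
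Here $\mu=w/(zt)$ and $1/(4z)\le K\mu\le1/(2z)$. Each $g_\sigma$ is carried by $[-1,t]$ and gives mass $1/z$ to $[0,t]$. It therefore belongs to $\mathcal P_{\infty,\kappa}$.

*Condition (a).* The function $\phi_j$ has integral zero and a support of length $w$. Hence
$$\|f_\pm*\phi_j\|_1\le(w\|u_+'\|_1+\rho)\mu\le C/(nK).$$

*Condition (b).* The $R+1$ components of $f_\pm$ still have disjoint supports after convolution with $g_0$. Since $g_0$ is piecewise constant, $\psi*g_0$ vanishes outside
$$E_0=\bigcup_r\big(x_r+\{-1,0,t\}+[0,w]\big).$$
As $g_0\le1$, we have $\int_{E_0}h_0\le3w\rho\le1/n$.

The functions $\psi*\phi_j$ have disjoint supports inside $E_1=\bigcup_r(x_r+(w,t))$. This set is disjoint from $E_0$, and $\int_{E_1}h_0\le\rho/z=1/n$. By scaling, $\|\psi*\phi_j\|_1=c_2\rho\mu$, where $c_2=\|(u_+-u_-)*\phi\|_1/2>0$. Let $W$ be the complement of $E_0\cup\{\psi*\phi_\sigma>0\}$. Then
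$$\int_{W^c}h_0\le\frac2n,\qquad\Big|\int_W\psi*\phi_\sigma\Big|=\frac{c_2\rho K\mu}2\ge\frac{c_2}{8n}.$$

Lemma 5.1 now shows that, whenever $f_\pm\in\mathcal F$,
$$\Delta_{n,M}(\mathcal F,\mathcal P_{\infty,\kappa})\ge c\min\Big(1,\sqrt{\frac{z\tau(z)}{wM}}\Big). \tag{13}$$

For $\mathcal F=\mathcal V(l)$, take $z=\sqrt n$, $R=1$ and $w=\rho/6$. The total variation of $f_\pm$ is at most $\|u_+'\|_1+6\|u_\pm'\|_1$. Since $z/w=6n$ and $\tau(\sqrt n)\ge2^{-\kappa}\tau(n)$, inequality (13) completes the proof of Theorem 3.2(iii).

For Theorem 3.3, take $z=1$, $R=\lceil n^{1/\nu}\rceil$ and $w=n^{-\beta}/6$. The moment of order $\nu$ of $f_\pm$ is at most $1+(4R+1)^\nu/n\le C$. The second term of $f_\pm$ has squared Sobolev norm of order $\delta$ at most $Cn^{-2}R^{-1}w^{-2\delta-1}$. This follows from disjointness of the supports for integer orders, and from log-convexity of the norms for the others. By the choice of $\beta$, this quantity is bounded. So $f_\pm\in\mathcal S_{\delta,\nu}(l)$ for $l$ large, and (13) gives the theorem. ∎
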